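# Bucket Ranking Beyond Kendall's τ: the Price of Incomplete Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Achab, Korba and Clémençon summarize a distribution on the rankings of $n$ items by a bucket order, chosen to minimize a mass transportation distortion. Pairwise comparisons determine this distortion for the Kendall cost, and comparisons of triplets determine it for the squared Spearman $\rho$ cost. They leave other costs open. This article shows how far such results extend. For the Spearman footrule, we find the minimax excess of distortion when each of $N$ agents ranks $k$ adaptively chosen items. For every balanced shape, consensus ranking included, it is of order $n^2/\sqrt{k\min(k,\log N)}$, provided that $k$ is at most a small multiple of $n$ and $N$ exceeds a fixed power of $n$. We also obtain matching bounds in terms of the optimal distortion. They show that a $(1+\varepsilon)$-approximation can be learnt exactly when $k\gtrsim\sqrt{n/\varepsilon}$ and $\log N\gtrsim n/(\varepsilon k)$. The factor $2$ up to which pairwise marginals determine the footrule distortion cannot be improved by any marginals of order $o(\sqrt n)$. Finally, among all powers of the four classical distances, we identify those whose distortion is a function of marginals of bounded order.

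## 1 Introduction

Preference data are rarely complete. A user faced with a large catalogue will order a few items, so a method for summarizing ranking distributions is far more useful if it can work from short rankings. The dimensionality reduction method of Achab, Korba and Clémençon (2019) has this property. It approximates a ranking distribution by one that respects a bucket order, and measures the loss by a Wasserstein metric with cost $d^q$. When $d$ is Kendall's $\tau$ and $q=1$, the distortion is a sum of pairwise probabilities. Good bucket orders can then be learnt at rate $1/\sqrt N$, and pairwise comparisons suffice. The same article expresses the distortion through triplet-wise probabilities when $d$ is Spearman's $\rho$ and $q=2$, and describes the case of general $(d,q)$ as a challenging problem.

The first cost one would try next is the Spearman footrule. It lies within a factor $2$ of Kendall's $\tau$ (Diaconis and Graham, 1977), and its consensus problem is solvable in polynomial time (Dwork et al., 2001). One might expect rankings of a few more items to be enough for it. We show that they are not. Near-optimal bucket orders cannot be identified until each agent ranks about $\sqrt n$ items, and they cannot be learnt from polynomially many agents until each ranks about $n/\log n$ items. We construct a learner that attains both thresholds.

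Section 2 sets up the problem and discusses earlier work. Section 3 gives the lower bound, the learner and the resulting minimax rates. Section 4 studies what exact marginals reveal about the value of the distortion, for the footrule and for other costs. Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries - Background

A ranking $\sigma\in\mathfrak S_n$ maps each item $i\in[n]$ to its rank. We also write it as a list of items, from first to last. The ranking it induces on $I\subset[n]$ is $\Pi_I(\sigma)$. The *marginals of order $k$* of a distribution $P$ are the laws of $\Pi_I(\Sigma)$ for $\#I\le k$, where $\Sigma\sim P$.

A bucket order $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ is an ordered partition of $[n]$, and its shape is $\lambda=(\#\mathcal C_1,\dots,\#\mathcal C_K)$. We write $i\prec_{\mathcal C}j$ when $i$ lies in an earlier bucket than $j$. The set of rankings extending $\mathcal C$ is $\mathcal L(\mathcal C)$. The notation $x\lesssim y$ means that $x$ is at most an absolute constant times $y$.

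### 2.1 Distortion for General Costs

Let $d_\tau,d_1,d_2,d_H$ be the Kendall, footrule, Spearman $\rho$ and Hamming distances. The first counts discordant pairs, the next two are the $\ell_1$ and $\ell_2$ distances between rank vectors, and the last counts items whose ranks differ.

For $q\ge1$, the distortion $\Lambda_P^{d,q}(\mathcal C)$ is the minimum of $\mathbb E[d^q(\Sigma,\Sigma')]$ over all pairs such that $\Sigma\sim P$ and $\Sigma'\in\mathcal L(\mathcal C)$ almost surely. Let $\sigma_{\mathcal C}\in\mathcal L(\mathcal C)$ order each bucket as $\sigma$ does, and set

$$L_i=\#\{j:\ i\prec_{\mathcal C}j,\ \sigma(j)<\sigma(i)\},\qquad R_i=\#\{j:\ j\prec_{\mathcal C}i,\ \sigma(j)>\sigma(i)\}.$$

These count the *violated* pairs containing $i$. The following formulas are elementary. The Kendall and Spearman $\rho$ cases restate results of Achab et al. (2019).

**Lemma 1.** *We have $\Lambda^{d,q}_P(\mathcal C)=\mathbb E[d(\Sigma,\mathcal C)^q]$, where $d(\sigma,\mathcal C)=\min_{\pi\in\mathcal L(\mathcal C)}d(\sigma,\pi)$. For $d_\tau,d_1,d_2$ the minimum is attained at $\sigma_{\mathcal C}$, and*

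$$d_\tau(\sigma,\mathcal C)=\frac12\sum_i(L_i+R_i),\qquad d_1(\sigma,\mathcal C)=\sum_i|L_i-R_i|,\qquad d_2(\sigma,\mathcal C)^2=\sum_i(L_i-R_i)^2 .$$

*Moreover, $d_H(\sigma,\mathcal C)$ is the number of items whose rank lies outside the interval of ranks allotted to their bucket.*

From now on, $\Lambda_P=\Lambda_P^{d_1,1}$ is the **footrule** distortion and $\Lambda^\tau_P=\Lambda_P^{d_\tau,1}$ is the Kendall distortion. The Diaconis–Graham inequality $d_\tau\le d_1\le2d_\tau$ gives

$$\Lambda_P^\tau(\mathcal C)\le\Lambda_P(\mathcal C)\le2\Lambda^\tau_P(\mathcal C).\tag{1}$$

For a fixed shape $\lambda$, we write $\Lambda_P^*$ for the minimum of $\Lambda_P$ over bucket orders of that shape. All these quantities are at most $n^2$.

### 2.2 Learning from Incomplete Rankings

Let $\Sigma_1,\dots,\Sigma_N$ be independent with law $P$. At step $s$, a *$(k,N)$-learner* chooses a set $I_s$ of at most $k$ items and observes $\Pi_{I_s}(\Sigma_s)$. Its choices may be random and may depend on earlier answers. It finally outputs a bucket order $\widehat{\mathcal C}$ of shape $\lambda$. We allow $N=\infty$, meaning that the learner is given all marginals of order $k$ exactly. The case $k=2$ contains the pairwise framework proposed by Achab et al. (2019).

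With two buckets, $L_iR_i=0$ for every $i$. Hence $\Lambda_P=2\Lambda_P^\tau$, and pairs suffice. Lower bounds therefore need a condition on the shape.

**Definition 2.** A shape is *$\gamma$-balanced* if its buckets can be grouped into three consecutive blocks of at least $\gamma n$ items each.

A shape whose buckets have at most $n/3$ items is $1/9$-balanced, since it has partial sums in $[n/9,4n/9]$ and in $[5n/9,8n/9]$. This covers $K\ge3$ equal buckets. It also covers the shape $(1,\dots,1)$, for which the problem is footrule consensus ranking.

### 2.3 Related Work

Clémençon, Jakubowicz and Sibony (2014) describe the information carried by marginals of each order. The closest work on rankings is that of Halpern, Hossain and Tucker-Foltz (2024), who build on Bentert and Skowron (2020). They characterize the scoring rules computable from marginals of order $k$, and show that the plurality winner is not determined even when $k=n-1$. These results concern exact computation, whereas we ask how much distortion must be lost. Liu and Moitra (2021) prove a limitation of constant-size queries for a different problem, the robust estimation of Mallows models.

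The closest statistical results concern mixtures of binomials with $k$ trials. The mixing law can be estimated in Wasserstein distance at rate $1/k$ when $k\lesssim\log N$, and at rate $1/\sqrt{k\log N}$ over a range of larger $k$ (Tian, Kong and Valiant, 2017; Vinayak et al., 2019). Our worst-case rate has the same form, but two further difficulties arise. The learner need only output a bucket order, so hardness of estimation is not sufficient. Also, bounds relative to the optimal distortion require approximating $|L-R|$ with an error controlled by $L+R$, at all scales simultaneously.

We use several existing ideas. Moment matching for absolute values goes back to Lepski, Nemirovski and Spokoiny (1999). Inverting a random thinning through complex generating functions is standard in population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). Interpolation at multiples of squares follows Špalek (2008). The main lower bound invokes a theorem of Paturi (1992) and one of Bogdanov, Mande, Thaler and Williamson (2019), both stated in the Appendix.

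## 3 Footrule Distortion Minimization - Matching Rate Bounds

The rates depend on $k$ and $N$ through

$$D=\sqrt{k\min(k,\log N)}.$$

**Theorem 3** (Lower bound). *For each $\gamma\in(0,1/3]$ there is $c=c(\gamma)\in(0,1)$ with the following property. Suppose that $\lambda$ is $\gamma$-balanced and that*

$$n\ge 1/c,\qquad 2\le k\le cn,\qquad n\le N\le\infty,\qquad \max(n,D^2)/c\le\ell\le n^2 .$$

*Then for every $(k,N)$-learner there is a distribution $P$ with $\Lambda_P^*\le\ell$ and*

$$\mathbb E\big[\Lambda_P(\widehat{\mathcal C})\big]-\Lambda^*_P\ \ge\ c\min\Big\{\ell,\ \frac{n\sqrt\ell}{D}\Big\}.$$

In the hard instances, a random set of items jumps over a long block, and a fixed set jumps over it in the opposite direction. The footrule charges the block only for its net displacement. The best bucket order therefore depends on how often the random set is the larger of the two, and short rankings do not reveal this.

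**Extrapolating from subsamples.** To attain the bound, we estimate $|L_i-R_i|$ from the violated pairs seen in a random subset. For integers $L,R\ge0$, define

$$\phi_{L,R}(s)=\sum_{l,r}\binom Ll\binom Rr s^{l+r}(1-s)^{L+R-l-r}|l-r|,\qquad G_{L,R}(v)=v\,\phi_{L,R}(1/v).$$

Then $G_{L,R}$ is a polynomial in $1/v$, and $G_{L,R}(1)=|L-R|$. Put $\omega(x)=\min(x,\sqrt x)$. The upper bound rests on the following estimate.

**Lemma 4.** *For all integers $L,R\ge0$ and all real $b$,*

$$\big|G_{L,R}(1+\mathrm ib)-|L-R|\big|\le3\,\omega\big((L+R)|b|\big).$$

Set $\theta=k/(4n)$, $\delta=64n/D^2$ and $u=(1/\theta-1)/\delta$. With the Jackson kernel $\chi(\zeta)=\frac3{2\pi}(\sin\zeta/\zeta)^4$, define

$$g(l,r)=\frac1\theta\,\mathrm{Re}\int_{\mathbb R}\chi(y-\mathrm iu)\,G_{l,r}(1+\mathrm i\theta\delta y)\,dy .$$

**The learner.** For each agent, form a set $I$ by including every item independently with probability $\theta$. Query it if $\#I\le k$. For a bucket order $\mathcal C$, let $L_i^I,R_i^I$ be the counts $L_i,R_i$ restricted to $j\in I$, and let $V$ be the number of violated pairs inside $I$. The statistics

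$$Y(\mathcal C)=\frac{\mathbb I\{\#I\le k\}}{\theta}\sum_{i\in I}g(L_i^I,R_i^I),\qquad X(\mathcal C)=\frac{\mathbb I\{\#I\le k\}\,V}{\mathbb P\{\{1,2\}\subset I,\ \#I\le k\}}$$

are observable. Let $\widehat X,\widehat Y$ be their averages over the agents, or their expectations if $N=\infty$. The learner returns a bucket order of shape $\lambda$ minimizing

$$\widehat\Lambda(\mathcal C)=\operatorname{median}\big\{\widehat X(\mathcal C),\ \widehat Y(\mathcal C),\ 2\widehat X(\mathcal C)\big\}.$$

**Theorem 5** (Upper bound). *Let $2\le k\le n$ and $3\le N\le\infty$. For every shape and every $P$, this learner satisfies*

$$\mathbb E\big[\Lambda_P(\widehat{\mathcal C})\big]-\Lambda_P^*\ \lesssim\ \min\Big\{\Lambda_P^*,\ \frac{n\Lambda_P^*}{D^2},\ \frac{n\sqrt{\Lambda_P^*}}{D}\Big\}+\frac{n^3}{N^{1/4}} .$$

The learner is nonadaptive and does not need to know $\Lambda_P^*$. Together, the two theorems give the minimax rates.

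**Corollary 6** (Minimax rates). *Let $\lambda$ be $\gamma$-balanced, let $n$ be large enough in terms of $\gamma$, and suppose that $2\le k\le c(\gamma)n$ and $n^{16}\le N\le\infty$. The following hold up to factors depending only on $\gamma$.*

*(i) For $\ell$ as in Theorem 3, the minimax expected excess of distortion over $\{P:\Lambda_P^*\le\ell\}$ is $\min\{\ell,n\sqrt\ell/D\}$. Over all distributions, it is*

$$\frac{n^2}{\sqrt{k\min(k,\log N)}}.$$

*(ii) The infimum of the $\varepsilon\ge0$ for which some $(k,N)$-learner guarantees $\mathbb E[\Lambda_P(\widehat{\mathcal C})]\le(1+\varepsilon)\Lambda_P^*+1$ for all $P$ is*

$$\min\Big\{1,\ \frac{n}{k\min(k,\log N)}\Big\}.$$

**Remark 7** (Comparison with Kendall's τ). For the Kendall cost, querying all pairs equally often gives an excess of distortion $O(n^3/\sqrt N)$. For the footrule, the minimax excess decreases only like $1/\sqrt{\log N}$, and stops decreasing at $N=e^k$. By (ii), for small $\varepsilon$ no sample size suffices when $k\ll\sqrt{n/\varepsilon}$. Above this threshold the sample complexity is $\exp(\Theta(n/(\varepsilon k)))$, up to polynomial factors in $n$.

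## 4 What Marginals Determine - Alternative Cost Functions

We now consider the value of the distortion. Let $\varrho(n,k)$ be the supremum of $\Lambda_P(\mathcal C)/\Lambda_Q(\mathcal C)$ over all $P,Q$ with the same marginals of order $k$ and all $\mathcal C$ with $\Lambda_Q(\mathcal C)>0$. Inequality (1) gives $\varrho(n,2)\le2$. Marginals of much higher order do no better.

**Theorem 8** (A threshold at $\sqrt n$). *There is an absolute constant $c'$ such that, for $2\le k\le n$,*

$$2-\frac{c'k^2}n\ \le\ \varrho(n,k)\ \le\ \min\Big\{2,\ 1+\frac{c'n}{k^2}\Big\}.$$

*In particular, $\varrho(n,k)\to2$ if $k/\sqrt n\to0$, and $\varrho(n,k)\to1$ if $k/\sqrt n\to\infty$.*

The last result determines when a formula in marginals of bounded order exists. It covers every exponent and each of the four distances listed by Achab et al. (2019).

**Theorem 9** (A dichotomy). *Let $d\in\{d_\tau,d_1,d_2,d_H\}$ and $q\ge1$.*

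*(i) If $d=d_\tau$ and $q$ is an integer, $\Lambda_P^{d,q}$ is a linear function of the marginals of order $2q$. If $d=d_2$ and $q$ is an even integer, it is a linear function of the marginals of order $3q/2$.*

*(ii) In every other case there is $c=c(d,q)>0$ such that, for all large $n$, some distributions $P,Q$ with the same marginals of order $\lfloor c\sqrt n\rfloor$ and some order $\mathcal C$ with three buckets satisfy*

$$\Lambda_P^{d,q}(\mathcal C)>(1+c)\,\Lambda_Q^{d,q}(\mathcal C).$$

## 5 Conclusion

Among powers of the four classical distances, the two costs treated by Achab et al. (2019) and their integer powers are the only ones whose distortion is determined by rankings of boundedly many items. For the footrule, we have determined how the loss depends on the length of the rankings and on the number of agents.

Some questions remain open. Our lower bound does not cover unbalanced shapes, $k$ close to $n$, or distortion levels below the range of Theorem 3. We have not optimized the condition $N\ge n^{16}$, and we make no claim about the running time of the learner.

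## Appendix A - Technical Proofs

A set appearing in a list of items is listed in increasing order of labels. We repeatedly use the following observation. Let $S$ be a uniform $r$-subset of a set $A$, and let $S_0\subset I\subset A$. In falling-factorial notation,

$$\mathbb P\{S\cap I=S_0\}=\frac{(r)_{\#S_0}\,(\#A-r)_{\#I-\#S_0}}{(\#A)_{\#I}}.\tag{2}$$

This is a polynomial in $r$ of degree at most $\#I$.

### Proof of Lemma 1

The law of $\Sigma'$ is constrained only through its support, so it is optimal to send each ranking to a nearest point of $\mathcal L(\mathcal C)$.

Every extension of $\mathcal C$ disagrees with $\sigma$ on all violated pairs, and $\sigma_{\mathcal C}$ disagrees on no others. This settles $d_\tau$.

An extension matches each bucket to its interval of ranks. For convex costs on the line the monotone matching is optimal, and $\sigma(i)-\sigma_{\mathcal C}(i)=L_i-R_i$. This settles $d_1$ and $d_2$. For $d_H$, items outside their interval must move, and all others can keep their ranks. ∎

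### Proof of Theorem 3

We use two published results.

**Fact A** (Paturi, 1992, for threshold functions). There is an absolute $c_0>0$ such that, for integers $1\le t\le M/2$, every real polynomial $p$ with $|p(x)-\mathbb I\{x\le t\}|\le1/3$ on $\{0,\dots,M\}$ has degree at least $c_0\sqrt{Mt}$.

**Fact B** (Bogdanov et al., 2019, Theorem 1.2). Suppose that two permutation-invariant distributions on $\{0,1\}^{n'}$ have equal projections on every $j$ coordinates, and that $1\le j<k\le n'/64$. Then their projections on any $k$ coordinates are within total variation distance $O(k^{3/2})e^{-j^2/(1156k)}$.

We first derive from Fact A a pair of moment-matching distributions with small means. Put $t_0=\lceil1/c_0\rceil$.

**Lemma 10.** *For integers $t_0\le t\le M/2$, there are distributions $\nu_+,\nu_-$ on $\{0,\dots,M\}$ with means at most $t$, with equal moments up to order $c_0\sqrt{Mt}/2$, and such that $\nu_+([0,t])-\nu_-([0,t])\ge1/100$.*

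*Proof.* Let $r=\lceil\sqrt{M/t}/4\rceil$. For $x=M\sin^2\vartheta$, set

$$w(x)=\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^2=\frac1{r^2}\sum_{j,j'=1}^r\cos\big(2(j-j')\vartheta\big).$$

This is a polynomial in $x$ of degree $r-1$. On $[0,M]$, the first expression gives $0\le w\le1$ and $xw(x)\le M/r^2\le16t$. The second, with $|\sin j\vartheta|\le|j\sin\vartheta|$, gives $1-w(x)\le2(r-1)^2x/M\le x/(8t)$.

Suppose that a polynomial $p$ of degree at most $c_0\sqrt{Mt}/2$ satisfies

$$|p(x)-\mathbb I\{x\le t\}|\le(1+x/t)/100\qquad\text{for }x=0,\dots,M.$$

Then $pw$ approximates $\mathbb I\{x\le t\}$ on these points within $17/100+1/8<1/3$. Its degree is at most $c_0\sqrt{Mt}/2+\sqrt{M/t}/4<c_0\sqrt{Mt}$. This contradicts Fact A.

By duality for the weighted supremum norm, some signed measure $\mu$ on $\{0,\dots,M\}$ annihilates all polynomials of degree at most $c_0\sqrt{Mt}/2$ and satisfies

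$$\sum_x|\mu(x)|(1+x/t)=1,\qquad\mu([0,t])\ge1/100.$$

Its positive and negative parts have the same mass, at most $1/2$, and first moments at most $t$. Adding the missing mass at $0$ to each gives $\nu_+$ and $\nu_-$. ∎

**Step 1: parameters.** Let $a,m,b\ge\gamma n$ be the sizes of the three blocks of $\lambda$. Define

$$\kappa=\frac{8\cdot71^2}{c_0^2\gamma},\qquad\eta=\frac{\gamma}{400(t_0+\kappa)},$$

$$h=\Big\lfloor\eta\min\Big\{\frac\ell n,\frac{\sqrt\ell}D\Big\}\Big\rfloor,\qquad t=\max\Big\{t_0,\Big\lceil\frac{\kappa hD^2}n\Big\rceil\Big\},\qquad M=\Big\lfloor\frac{a-h}h\Big\rfloor .$$

We shall take $c\le\eta^2$. The hypothesis on $\ell$ then gives $h\ge1$, and hence

$$nh\ge\frac\eta2\min\Big\{\ell,\frac{n\sqrt\ell}D\Big\}.\tag{3}$$

We also have

$$th\le t_0h+\frac{\kappa h^2D^2}n\le\frac{\gamma\ell}{400n}\le\frac{\gamma n}{400}.\tag{4}$$

It follows that $M\ge\gamma n/(2h)\ge2t$. Take $\nu_\pm$ from Lemma 10. Since $Mt\ge\gamma\kappa D^2/2$, their moments agree up to order $\lfloor71D\rfloor\ge70D$.

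**Step 2: two bucket orders.** Partition the items into sets $A$, $U=\{u_1<\dots<u_h\}$, $Z=\{z_1<\dots<z_{m+h}\}$ and $B$, with $\#A=a-h$ and $\#B=b-h$. By (4), we can fix $T\subset B$ with $\#T=th$. Let $\mathcal C^0$ and $\mathcal C^1$ be obtained by cutting

$$\sigma_0=(A,U,Z,B)\qquad\text{and}\qquad\sigma_1=(A,Z,U,B)$$

into buckets of shape $\lambda$. For $S\subset A$, put

$$\sigma^S=(A\setminus S,\ T,\ U,\ Z,\ S,\ B\setminus T).$$

We claim that, if $\#S=hx$ for an integer $x$, then

$$\big|d_1(\sigma^S,\mathcal C^1)-d_1(\sigma^S,\mathcal C^0)-2mh\,\mathbb I\{x\le t\}\big|\le2th^2.\tag{5}$$

Let $\pi_j=(\sigma^S)_{\mathcal C^j}$, and note that $\sigma^S(z_i)=a+i+h(t-x)$. We compute the difference $d_1(\sigma^S,\pi_1)-d_1(\sigma^S,\pi_0)$ block by block.

*First block.* Passing from $\mathcal C^0$ to $\mathcal C^1$ replaces $u_i$ by $z_i$ for $i\le h$. This substitution preserves the order that $\sigma^S$ induces on the block. Hence $\pi_0=\pi_1$ on $A$, and $\pi_0(u_i)=\pi_1(z_i)$. Since $\sigma^S(z_i)-\sigma^S(u_i)=h$, the contribution lies in $[-h^2,h^2]$.

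*Middle block.* It consists of $m$ items of $Z$, on which $\pi_j=\sigma_j$. The contribution is

$$mh\big(|t+1-x|-|t-x|\big)=2mh\,\mathbb I\{x\le t\}-mh.$$

*Last block.* Here $z_{m+i}$ is replaced by $u_i$, again preserving the induced order. Thus $\pi_0=\pi_1$ on $B$, and $\pi_0(z_{m+i})=\pi_1(u_i)\ge a+m+i$. Put $y_i=\sigma^S(z_{m+i})-\pi_0(z_{m+i})$, so that $y_i\le th$. The contribution is $\sum_{i\le h}(|y_i-m-h|-|y_i|)$. It lies between $h(m+h)-2th^2$ and $h(m+h)$.

Adding the three contributions proves (5).

Let $Q_\pm$ be the law of $\sigma^S$ when $x\sim\nu_\pm$ and $S$ is a uniform $hx$-subset of $A$. Put $\Gamma=\Lambda_{Q_+}-\Lambda_{Q_-}$. By (4) and (5),

$$\Gamma(\mathcal C^1)-\Gamma(\mathcal C^0)\ge\frac{2mh}{100}-4th^2\ge\frac{\gamma nh}{100}.\tag{6}$$

Every pair on which $\sigma^S$ and $\sigma_0$ disagree meets $S\cup T$. Since $\nu_\pm$ have means at most $t$, this gives

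$$\Lambda_{Q_\pm}(\mathcal C^0)\le4nth.\tag{7}$$

**Step 3: making each of the two orders optimal.** Let $W_j$ be uniform on $\mathcal L(\mathcal C^j)$. We first show that

$$\Lambda_{W_0}(\mathcal C^1)\le4nh,\qquad\Lambda_{W_1}(\mathcal C^0)\le4nh.\tag{8}$$

Count the pairs on which an extension of $\mathcal C^0$ can violate $\mathcal C^1$. At most $nh$ of them meet $U$. Any other such pair has the same order in $\sigma_0$ and $\sigma_1$. It must therefore be tied in $\mathcal C^0$, with one of its items changing bucket. Outside $U$, ranks shift by $0$ or $-h$, so at most $h$ such items leave each bucket. This accounts for at most $nh$ further pairs. Now apply (1). The second inequality is proved in the same way.

Next, for every $\sigma$, every $\mathcal C$ of shape $\lambda$ and $j\in\{0,1\}$,

$$d_1(\sigma,\mathcal C^j)\le d_1(\sigma,\mathcal C)+4\Lambda_{W_j}(\mathcal C).\tag{9}$$

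To see this, let $n_1$ count the pairs ordered oppositely by $\mathcal C$ and $\mathcal C^j$. Let $n_2$ count those tied in $\mathcal C$ but not in $\mathcal C^j$. The shapes agree, so $n_2$ also counts the pairs tied in $\mathcal C^j$ but not in $\mathcal C$. By (1),

$$d_1(\sigma_{\mathcal C},\mathcal C^j)\le2(n_1+n_2),\qquad\Lambda_{W_j}(\mathcal C)\ge n_1+n_2/2 .$$

The triangle inequality gives (9).

**Step 4: two distributions with no common near-minimizer.** Let $J=\lceil6400/\gamma\rceil$. For $0\le j\le J$, define

$$P_{j,\pm}=\frac45\Big[\Big(1-\frac jJ\Big)W_0+\frac jJ\,W_1\Big]+\frac15Q_\pm,\qquad e_{j,\pm}(\mathcal C)=\Lambda_{P_{j,\pm}}(\mathcal C)-\Lambda^*_{P_{j,\pm}} .$$

By (4), (7) and (8), each of these distributions has optimal distortion at most $4nth\le\ell$. By (9), $\mathcal C^0$ is optimal for both $P_{0,\pm}$, and $\mathcal C^1$ is optimal for both $P_{J,\pm}$.

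For each $j$, choose $\mathcal B_j$ of shape $\lambda$ minimizing $e_{j,+}+e_{j,-}$, with $\mathcal B_0=\mathcal C^0$ and $\mathcal B_J=\mathcal C^1$. Let $e^*$ be the largest of these $J+1$ minima. The function

$$\Phi=\Lambda_{P_{j,-}}-\Lambda_{P_{j+1,+}}=\frac4{5J}(\Lambda_{W_0}-\Lambda_{W_1})-\frac15\Gamma$$

does not depend on $j$. Adding the inequalities

$$\Lambda_{P_{j,-}}(\mathcal B_j)\le\Lambda_{P_{j,-}}(\mathcal B_{j+1})+e^*,\qquad\Lambda_{P_{j+1,+}}(\mathcal B_{j+1})\le\Lambda_{P_{j+1,+}}(\mathcal B_j)+e^*$$

gives $\Phi(\mathcal B_j)-\Phi(\mathcal B_{j+1})\le2e^*$. Summing over $j<J$ and using (6) and (8), we obtain

$$10Je^*\ge\frac{\gamma nh}{100}-\frac{32nh}J\ge\frac{\gamma nh}{200}.$$

Hence there is an index $j$, fixed from now on, such that

$$e_{j,+}(\mathcal C)+e_{j,-}(\mathcal C)\ge\frac{\gamma nh}{2000J}\qquad\text{for every }\mathcal C\text{ of shape }\lambda.\tag{10}$$

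**Step 5: indistinguishability.** The answer $\Pi_I(\sigma^S)$ depends only on $S\cap I$. Under both signs, the indicator vector of $S$ is permutation-invariant. By (2) and Step 1, its two laws have equal projections on any set of at most $\lfloor71D\rfloor$ coordinates.

If $k\le\lfloor71D\rfloor$, then $P_{j,+}$ and $P_{j,-}$ have the same marginals of order $k$. This case includes $N=\infty$.

Otherwise $D^2=k\log N$. Since $k\le cn\le\#A/64$, Fact B applies. The answers to any query then have laws within total variation distance

$$O(k^{3/2})\exp\Big(-\frac{70^2\log N}{1156}\Big)=O(k^{3/2}N^{-4}).$$

Couple the two runs of the learner step by step, using the same internal randomness. They differ with probability $O(k^{3/2}N^{-3})$. As $k\le n\le N$, this is at most $1/2$ when $n$ is large.

In both cases, the two laws of $\widehat{\mathcal C}$ share mass at least $1/2$. By (10), one of the two expected excesses is at least $\gamma nh/(8000J)$. Inequality (3) completes the proof for $c(\gamma)$ small enough. ∎

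### Proof of Lemma 4

For an integer $x$, Fejér's identity reads

$$|x|=\frac1{2\pi}\int_0^{2\pi}\frac{1-\cos x\vartheta}{1-\cos\vartheta}\,d\vartheta .$$

Put $z(v)=1-2/v$ and substitute $y=\cot(\vartheta/2)$. Then $e^{\pm\mathrm i\vartheta}=z(1\pm\mathrm iy)$ and $dy=-d\vartheta/(1-\cos\vartheta)$. Hence

$$|l-r|=\frac1{2\pi}\int_{\mathbb R}\Big(1-\mathrm{Re}\big[z(1+\mathrm iy)^lz(1-\mathrm iy)^r\big]\Big)dy .$$

For real $v\ge1$, average this over independent $l\sim\mathrm{Bin}(L,1/v)$ and $r\sim\mathrm{Bin}(R,1/v)$. We have $\mathbb E[z(1+\mathrm iy)^l]=z(v+\mathrm ivy)^L$, and likewise for $r$. Writing $F(v,y)=z(v+\mathrm iy)^Lz(v-\mathrm iy)^R$ and rescaling $y$, we get

$$G_{L,R}(v)=\frac1{2\pi}\int_{\mathbb R}\Big(1-\frac{F(v,y)+F(v,-y)}2\Big)dy .$$

On the half-plane $\mathrm{Re}\,v\ge1$ we have $|z(v)|\le1$, and so

$$|F(1,y)-F(v,y)|\le\min\Big\{2,\ \frac{2L|v-1|}{|1+\mathrm iy|\,|v+\mathrm iy|}+\frac{2R|v-1|}{|1-\mathrm iy|\,|v-\mathrm iy|}\Big\}.\tag{11}$$

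This bound is integrable in $y$. For real $v\ge1$, we may therefore write

$$G_{L,R}(v)-G_{L,R}(1)=\frac1{2\pi}\int_{\mathbb R}\big(F(1,y)-F(v,y)\big)\,dy.\tag{12}$$

By (11), the integral converges locally uniformly on $\mathrm{Re}\,v\ge1$. Both sides of (12) are thus continuous on that half-plane and holomorphic in its interior. So (12) holds throughout it.

Now take $v=1+\mathrm ib$ and put $x=(L+R)|b|$. By the arithmetic-geometric mean inequality, the right side of (11) is at most

$$\sum_{j=-1}^1\min\Big\{2,\ \frac x{1+(y+jb)^2}\Big\}.$$

Each of the three terms has integral at most $\min\{\pi x,4\sqrt{2x}\}\le2\pi\,\omega(x)$. ∎

### Proof of Theorem 5

The function $\omega$ is increasing and concave, and $\omega(xy)\le(1+y)\omega(x)$ for $x,y\ge0$. Put

$$\psi(x)=\min\{x,\ n\,\omega(x/D^2)\}.$$

Then $\psi$ is increasing, concave and subadditive, and the minimum in the theorem equals $\psi(\Lambda_P^*)$.

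**Step 1: one item.** The kernel satisfies $\int_{\mathbb R}\chi=1$. Both $|\sin\zeta|$ and $|\sin\zeta/\zeta|$ are at most $e^{|\mathrm{Im}\,\zeta|}$. Hence, for $s\ge0$,

$$\int_{\mathbb R}(1+|y|)\,|\chi(y-\mathrm is)|\,dy\lesssim e^{4s}.\tag{13}$$

Let $l\sim\mathrm{Bin}(L,\theta)$ and $r\sim\mathrm{Bin}(R,\theta)$ be independent. Two successive thinnings compose, so $\mathbb E[\phi_{l,r}(s)]=\phi_{L,R}(\theta s)$ for $s\in[0,1]$, and hence for all complex $s$. Equivalently, $\theta^{-1}\mathbb E[G_{l,r}(\theta v)]=G_{L,R}(v)$. Therefore

$$\mathbb E[g(l,r)]=\mathrm{Re}\int_{\mathbb R}\chi(y-\mathrm iu)\,G_{L,R}\big(1+\mathrm i\delta(y-\mathrm iu)\big)\,dy=\mathrm{Re}\int_{\mathbb R}\chi(y)\,G_{L,R}(1+\mathrm i\delta y)\,dy .$$

The first equality uses $1+\delta u=1/\theta$. The second follows from Cauchy's theorem, because $\chi(\zeta)G_{L,R}(1+\mathrm i\delta\zeta)$ is holomorphic on the strip $-u\le\mathrm{Im}\,\zeta\le0$ and is $O(|\zeta|^{-4})$ there. Lemma 4 and (13) now give

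$$\big|\mathbb E[g(l,r)]-|L-R|\big|\lesssim\omega\big(\delta(L+R)\big).\tag{14}$$

Let $H=\exp(\min(k,\log N)/4)$. Our parameters satisfy $\theta\delta=16/\min(k,\log N)\le16$ and $e^{4u}\le H$. Lemma 4 also gives $|G_{l,r}(1+\mathrm ib)|\le(l+r)(1+3|b|)$. By (13), for all $l,r$,

$$|g(l,r)|\lesssim H(l+r)/\theta.\tag{15}$$

**Step 2: bias.** Fix $\mathcal C$ and abbreviate $\Lambda=\Lambda_P(\mathcal C)$. Let $Y'$ be $Y(\mathcal C)$ without the indicator of $\{\#I\le k\}$.

Given $\Sigma$, the counts $L_i^I,R_i^I$ are independent binomial variables, independent also of the event $i\in I$. Moreover $\mathbb E\sum_i(L_i+R_i)\le2\Lambda$, by (1). So (14) and Jensen's inequality yield

$$|\mathbb E[Y']-\Lambda|\lesssim n\,\omega(2\delta\Lambda/n)\lesssim n\,\omega(\Lambda/D^2).$$

By (15), $|Y'|\lesssim HV/\theta^2$. Given that a fixed pair lies in $I$, the event $\#I>k$ has probability

$$\mathbb P\{\mathrm{Bin}(n-2,\theta)\ge k-1\}\le e^{-(k-1)+(e-1)k/4}\le e^{1-k/2}.$$

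Summing over violated pairs and using $H\le e^{k/4}$, we obtain

$$\mathbb E|Y'-Y(\mathcal C)|\lesssim e^{-k/4}\Lambda\lesssim\Lambda/D\le n\,\omega(\Lambda/D^2).$$

The last two inequalities use $D\le k\le n$ and $\Lambda\le n^2$.

By construction, $\mathbb E[X(\mathcal C)]=\Lambda_P^\tau(\mathcal C)$. Define

$$\overline\Lambda_P(\mathcal C)=\operatorname{median}\{\Lambda_P^\tau(\mathcal C),\ \mathbb E[Y(\mathcal C)],\ 2\Lambda_P^\tau(\mathcal C)\}.$$

This depends only on the marginals of order $k$. It is the projection of $\mathbb E[Y(\mathcal C)]$ onto an interval which, by (1), contains $\Lambda$. Consequently

$$\tfrac12\Lambda_P\le\overline\Lambda_P\le2\Lambda_P,\qquad|\overline\Lambda_P-\Lambda_P|\lesssim\psi(\Lambda_P).\tag{16}$$

**Step 3: minimization.** Both $|X(\mathcal C)|$ and $|Y(\mathcal C)|$ are $\lesssim Hk^2/\theta^2\lesssim n^2N^{1/4}$. There are at most $n^n$ bucket orders, and the median is $1$-Lipschitz for the supremum norm. By Hoeffding's maximal inequality, $\xi=\max_{\mathcal C}|\widehat\Lambda(\mathcal C)-\overline\Lambda_P(\mathcal C)|$ satisfies

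$$\mathbb E[\xi]\lesssim n^2N^{1/4}\sqrt{\frac{n\log n}N}\le\frac{n^3}{N^{1/4}}.$$

If $N=\infty$, then $\xi=0$.

For an optimal $\mathcal C^*$, we have $\overline\Lambda_P(\widehat{\mathcal C})\le\overline\Lambda_P(\mathcal C^*)+2\xi$. The first part of (16) gives $\Lambda_P(\widehat{\mathcal C})\le4\Lambda_P^*+4\xi$. The second part then gives

$$\Lambda_P(\widehat{\mathcal C})-\Lambda_P^*\lesssim\xi+\psi(\Lambda_P^*)+\psi(4\Lambda_P^*+4\xi)\lesssim\xi+\psi(\Lambda_P^*).$$

Taking expectations finishes the proof. ∎

### Proof of Corollary 6

For $N\ge n^{16}$, the remainder in Theorem 5 is $O(1/n)$. In the range of Theorem 3, $\min\{\ell,n\sqrt\ell/D\}\ge n$. This proves (i), where the choice $\ell=n^2$ covers all distributions. It also proves the upper bound in (ii) for large $n$.

For the lower bound in (ii), apply Theorem 3 with $\ell=\max(n,D^2)/c$, which is at most $n^2$. We get $\varepsilon\ell+1\ge c\min\{\ell,n\sqrt\ell/D\}\ge cn$. For $n\ge2/c$, it follows that

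$$\varepsilon\ge\frac c2\min\Big\{1,\frac n{D\sqrt\ell}\Big\}\ge\frac{c^{3/2}}2\min\Big\{1,\frac n{D^2}\Big\}.\qquad\blacksquare$$

## Appendix B - Distributions with Equal Marginals

Both remaining proofs use one family of rankings and one interpolation formula. Let $\mathcal C=(A,Z,B)$ have three buckets of at least $n/4$ items each, and put $m=\#Z$. For $S\subset A$ and $T\subset B$ of respective sizes $r,l\le n/4$, consider

$$\sigma=(A\setminus S,\ T,\ Z,\ S,\ B\setminus T).$$

The pair $(L_i,R_i)$ equals $(m+l,0)$ on $S$, $(0,m+r)$ on $T$, $(l,r)$ on $Z$, and $(0,0)$ elsewhere. The items outside their rank intervals are those of $S\cup T$, together with $|l-r|$ items of $Z$. By Lemma 1,

$$\begin{aligned}
d_\tau(\sigma,\mathcal C)&=m(l+r)+lr,& d_1(\sigma,\mathcal C)&=2m\max(l,r)+2lr,\\
d_H(\sigma,\mathcal C)&=2\max(l,r),& d_2(\sigma,\mathcal C)^2&=r(m+l)^2+l(m+r)^2+m(l-r)^2 .
\end{aligned}\tag{17}$$

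A law for $(l,r)$ defines a ranking distribution, by choosing $S$ and $T$ independently and uniformly given their sizes. Suppose that two such laws agree on all polynomials of degree at most $k$ in each variable. By (2), the resulting distributions have the same marginals of order $k$.

**Lemma 11.** *Let $M,k\ge1$ be integers and let $\mathcal X=\{2M\}\cup\{Mj^2:1\le j\le k\}$. For each $y\in[0,M]$, there are weights $(w_x)_{x\in\mathcal X}$ with $\sum_x|w_x|\lesssim1$ such that $p(y)=\sum_xw_xp(x)$ for every polynomial $p$ of degree at most $k$.*

*Proof.* Use Lagrange interpolation at the $k+1$ points of $\mathcal X$. Since $0\le y\le\min\mathcal X$, we have $|w_x|\le\prod_{x'\ne x}x'/|x'-x|$. Thus

$$|w_{Mj^2}|\le\frac2{|j^2-2|}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac4{|j^2-2|},\qquad|w_{2M}|\le\prod_{j\ge2}\Big(1-\frac2{j^2}\Big)^{-1}.$$

The sum of these bounds over all $j$ is finite. ∎

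### Proof of Theorem 8

If $P$ and $Q$ have the same marginals of order $k$, then $\Lambda_P\le2\Lambda_Q$ by (1). Taking $N=\infty$ in (16), and using $\overline\Lambda_P=\overline\Lambda_Q$, we also get

$$|\Lambda_P-\Lambda_Q|\lesssim\frac n{k^2}(\Lambda_P+\Lambda_Q)\le\frac{3n}{k^2}\Lambda_Q.$$

This proves the upper bound.

For the lower bound, let $M=\lfloor n/(8k^2)\rfloor$. If $M=0$, the claim follows from $\varrho\ge1$ once $c'\ge8$. Otherwise $\mathcal X\subset[0,n/4]$. Take the weights of Lemma 11 at $y=1$, and define the signed measures

$$\alpha=\delta_1-\delta_0,\qquad\beta=\sum_{x\in\mathcal X}w_x\frac{\delta_x-\delta_0}x,$$

where $\delta_x$ is the Dirac mass at $x$. Applying the lemma to $(p(x)-p(0))/x$ shows that $\alpha$ and $\beta$ agree on polynomials $p$ of degree at most $k$. Moreover,

$$\sum_x|\beta(x)|\lesssim1/M,\qquad\sum_xx\,|\beta(x)|\lesssim1.\tag{18}$$

Consider the positive measures

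$$\mu_1=\delta_{(1,0)}+\delta_{(0,1)}+(\beta\otimes\beta)^+,\qquad\mu_2=\delta_{(0,0)}+\delta_{(1,1)}+(\beta\otimes\beta)^- .$$

Their difference is $\beta\otimes\beta-\alpha\otimes\alpha$. They therefore agree on polynomials of degree at most $k$ in each variable, and in particular have the same mass. After normalization, they define distributions $P$ and $Q$ with equal marginals of order $k$.

By (17), the footrule cost is $2m$ at $(1,0)$ and at $(0,1)$, and $2m+2$ at $(1,1)$. It is at most $3m(l+r)$ whenever $l,r\le n/4$. By (18), its integral against $|\beta\otimes\beta|$ is $O(m/M)$. Hence

$$\frac{\Lambda_P(\mathcal C)}{\Lambda_Q(\mathcal C)}\ge\frac{4m}{2m+2+O(m/M)}\ge2-O\Big(\frac{k^2}n\Big).\qquad\blacksquare$$

### Proof of Theorem 9

**(i)** By Lemma 1, $d_\tau(\sigma,\mathcal C)$ is a sum of functions of the order of two items. Likewise, $d_2(\sigma,\mathcal C)^2$ is a sum of functions of the order of at most three items. Expand the relevant integer power and take expectations.

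**(ii)** In (17), fix $l=0$ for $d_\tau$ and $d_2$, and $l=1$ for $d_1$ and $d_H$. Divide these four distances by $m$, $m$, $2m$ and $2$, respectively, and let $f_n(r)$ be the $q$-th power of the result. Then $0\le f_n(r)\le(2+2r)^q$ for $r\le n/4$. As $n\to\infty$, $f_n$ converges pointwise to

$$f(r)=\begin{cases}r^q&\text{for }d_\tau,\\ r^{q/2}&\text{for }d_2,\\ \max(1,r)^q&\text{for }d_1\text{ and }d_H.\end{cases}$$

Outside case (i), $f$ is not a polynomial on $\{0,1,2,\dots\}$. Indeed, the growth exponent of a polynomial is an integer, and for integer $q$ a polynomial equal to $r^q$ at all $r\ge1$ vanishes at $0$. By Newton's formula $f(r)=\sum_s\binom rs\Delta^sf(0)$, infinitely many forward differences $\Delta^sf(0)$ are nonzero. Fix such an $s$ with $s\ge q+1$.

For an integer $x\ge s$, let $\alpha_x$ be the signed measure on $E_x=\{0,\dots,s-1,x\}$ given by

$$\alpha_x(j)=\frac{s!}{\prod_{j'\in E_x\setminus\{j\}}(j-j')}.$$

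Integration against $\alpha_x$ is $s!$ times the divided difference on $E_x$. Therefore $\int f\,d\alpha_s=\Delta^sf(0)$. Also, if $p$ is a polynomial of degree at most $k$, so is $x\mapsto\int p\,d\alpha_x$. Since $s\ge q+1$, the explicit weights give

$$\sum_j|\alpha_x(j)|\,(2+2j)^q\le c_s/x\qquad\text{for }x\ge2s,$$

where $c_s$ depends only on $s$.

Take an integer $M\ge2s$, put $k=\lfloor\sqrt{n/(8M)}\rfloor$, and apply Lemma 11 at $y=s$. For large $n$, the measure

$$\mu=\alpha_s-\sum_{x\in\mathcal X}w_x\alpha_x$$

is supported in $[0,n/4]$ and annihilates polynomials of degree at most $k$. Moreover,

$$\Big|\int f_n\,d\mu-\Delta^sf_n(0)\Big|\lesssim\frac{c_s}M,$$

and $\int f_n\,d|\mu|$ is bounded in terms of $s$ alone.

Fix $M$ large enough in terms of $d$ and $q$. Then $|\int f_n\,d\mu|\ge|\Delta^sf(0)|/2$ for all large $n$. The normalized positive and negative parts of $\mu$ define distributions $P,Q$ with equal marginals of order $k$. They satisfy

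$$\big|\Lambda^{d,q}_P(\mathcal C)-\Lambda^{d,q}_Q(\mathcal C)\big|\ge c\,\big(\Lambda^{d,q}_P(\mathcal C)+\Lambda^{d,q}_Q(\mathcal C)\big)>0$$

for some $c=c(d,q)>0$. Exchange $P$ and $Q$ if necessary, and decrease $c$ so that $c\le(8M)^{-1/2}$. ∎
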